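# THE MINIMAL COHERENT RISK MEASURES ABOVE THE ORTHANT-BASED VALUE-AT-RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, tail value-at-risk (TVaR) is the smallest law invariant convex risk measure that dominates value-at-risk (VaR). We solve the corresponding problem for the lower and upper orthant VaR in every dimension $d\geq2$, among set-valued risk measures that are convex, law invariant and nonempty on all integrable random vectors. There is no smallest measure, and we determine all the minimal ones. For the upper orthant, they are the TVaRs of weighted sums. For the lower orthant, they form an infinite-dimensional family, indexed by certain coverings of a simplex. Within this family, each of the two standard constructions of chance-constrained programming is characterized by one axiom. For Pareto risks with finite mean and logistic tail dependence, at high levels, one minimal measure accepts every capital vector that any other accepts, and it is of neither standard type. Finally, the empirical version of every minimal lower orthant measure is strongly consistent in Hausdorff distance. Under a moment of order greater than two, it converges at rate $n^{-1/2}$ in every dimension.

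## 1. Introduction

A solvency rule tells an insurer how much capital to hold against a loss $X$ with cumulative distribution function (cdf) $F_X$. At a level $\alpha\in(0,1)$, the two rules in common use are the value-at-risk (VaR) and the tail value-at-risk (TVaR),

$$\mathrm{VaR}_\alpha(X)=\inf\{x:F_X(x)\geq\alpha\},\qquad \mathrm{TVaR}_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}_\beta(X)\,\mathrm d\beta .$$

VaR is the least capital for which the probability of ruin is at most $1-\alpha$, but it is not subadditive. Among its subadditive replacements, TVaR is singled out by a theorem: it is the smallest law invariant coherent risk measure that dominates VaR. This result originates with Artzner *et al.* [1] and was established on atomless spaces by Delbaen [8] and Kusuoka [17]. See [12] for the version with convex risk measures.

For several lines of business that cannot cover each other's losses, VaR is replaced by the lower and upper orthant VaR of Embrechts and Puccetti [11], studied further in [6]. There are many candidates for the matching TVaR. Cossette *et al.* [7] average the orthant VaR along a coordinate axis, and Beck and Mailhot [2] estimate the resulting surfaces. Other proposals appear in [3, 4, 15, 18]. Coherence for set-valued measures is axiomatized in [14, 16], and law invariant measures of random vectors are represented in [10, 23]. To our knowledge, the minimality problem that identifies the univariate TVaR has not been solved for either orthant VaR.

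The same problem arises in optimization, where the lower orthant VaR is a joint chance constraint. Building on the minimization formula of Rockafellar and Uryasev [22], Nemirovski and Shapiro [19] show that TVaR is the best member of a class of convex approximations to a single chance constraint. Joint constraints are then treated either by Bonferroni's inequality or by applying TVaR to a weighted maximum [5, 19]. Grechuk *et al.* [13] obtain the best bounds on a joint cdf that are monotone in the convex order. These results concern particular constructions, or one distribution at a time. They do not say which convex rules cannot be improved.

Here we answer that question for all convex, law invariant rules under which every integrable risk can be made acceptable by adding capital. Theorem 3.2 classifies the minimal measures above the lower orthant VaR. Each of them attaches weights to the lines according to how the ruin probability $1-\alpha$ is shared among them, and the weights can be an almost arbitrary function of the shares. Theorem 3.7 shows that every minimal measure above the upper orthant VaR aggregates the lines into one weighted sum. Theorem 3.8 characterizes the two known constructions, and Theorem 4.2 shows that the new measures improve on both for a standard heavy-tailed model. The classification also bears on the curse of dimensionality raised in [2]. Under a moment condition, every minimal lower orthant measure is estimated at rate $n^{-1/2}$ over its whole unbounded surface (Theorem 3.10). Without minimality, the empirical estimator can be as slow as $n^{-2/d}$.

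Section 2 gives the definitions and the basic lemmas. Section 3 contains the classification, the two characterizations and the consistency theorem. Section 4 works out the bivariate case and the Pareto case, and makes the comparison with the orthant TVaR of [2, 7]. Section 5 concludes.

## 2. Notation and preliminaries

We fix $d\geq2$, $\alpha\in(0,1)$ and $p=1-\alpha$. The probability space is atomless. We write $\|x\|=\max_j|x_j|$, and $L^1_d$ is the space of loss vectors $\mathbf X=(X_1,\ldots,X_d)$ with finite norm $\mathbb E\|\mathbf X\|$. Inequalities between vectors, strict or not, hold in every coordinate. The unit vectors are $e_1,\ldots,e_d$, and their sum is $\mathbf 1$. For $u\in\mathbb R^d_+$, set $|u|=\sum_ju_j$ and $\operatorname{supp}u=\{j:u_j>0\}$. Two simplices will be used,

$$\Delta=\{m\in\mathbb R_+^d:|m|=1\},\qquad \Sigma=\{u\in\mathbb R_+^d:|u|=p\}.$$

For integrable $X$ and $r\in(0,1)$, recall from [12, 22] that

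$$\mathrm{TVaR}_{1-r}(X)=\max_{\mathbb P(E)=r}\mathbb E[X\mid E]=\min_{t\in\mathbb R}\Big\{t+\frac1r\,\mathbb E(X-t)_+\Big\}.\tag{2.1}$$

**Definition 2.1.** Let $F(x)=\mathbb P(\mathbf X\leq x)$ and $\bar F(x)=\mathbb P(\mathbf X>x)$. The lower and upper orthant VaR are

$$\underline{\mathrm{VaR}}_\alpha(\mathbf X)=\partial\{x\in\mathbb R^d:F(x)\geq\alpha\},\qquad\overline{\mathrm{VaR}}_\alpha(\mathbf X)=\partial\{x\in\mathbb R^d:\bar F(x)\leq p\}.$$

**Definition 2.2.** An *acceptance set* is a convex, law invariant set $\mathcal A\subset L^1_d$ whose risk measure

$$R(\mathbf X)=\{x\in\mathbb R^d:\mathbf X-x\in\mathcal A\}$$

is nonempty for every $\mathbf X\in L^1_d$. It is *coherent* if it is also a closed cone containing every $\mathbf X\leq0$.

It is a *lower majorant* if $R(\mathbf X)\subset\{F\geq\alpha\}$ for every $\mathbf X$, that is, if $\mathbb P(\max_jX_j>0)\leq p$ on $\mathcal A$. It is an *upper majorant* if $R(\mathbf X)\subset\{\bar F\leq p\}$ for every $\mathbf X$, that is, if $\mathbb P(\min_jX_j>0)\leq p$ on $\mathcal A$. A majorant is *minimal* if no other majorant of the same kind contains it.

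**Remark 2.3.** The word minimal refers to the capital requirement, which falls as $\mathcal A$ grows. We assume neither continuity, monotonicity nor homogeneity. The union of a chain of majorants is a majorant, so by Zorn's lemma every majorant is contained in a minimal one.

The next lemma is a form of the classical fact that convex, law invariant sets are stable, up to closure, under conditional expectation [12].

**Lemma 2.4.** *Let $O\subset\mathbb R^d$ be open. Let $\mathcal A\subset L^1_d$ be convex and law invariant, with $\mathbb P(\mathbf X\in O)\leq p$ on $\mathcal A$. If $E_1,\ldots,E_k$ are disjoint non-null events of total probability $p$, then no $\mathbf X\in\mathcal A$ satisfies $\mathbb E[\mathbf X\mid E_i]\in O$ for all $i$.*

*Proof.* Suppose that $\mathbf X$ does. Enlarge $E_1$ slightly, so that the conditional means stay in $O$ and the total probability exceeds $p$. Let $\mathcal G$ be generated by these events. Each atom of $\mathcal G$ is itself an atomless space. Hence there are vectors $\mathbf X^1,\mathbf X^2,\ldots$ which, given $\mathcal G$, are independent and have the conditional law of $\mathbf X$. Their averages $\bar{\mathbf X}^N$ lie in $\mathcal A$ and converge almost surely to $\mathbb E[\mathbf X\mid\mathcal G]$. Since $O$ is open, Fatou's lemma gives $\liminf_N\mathbb P(\bar{\mathbf X}^N\in O)>p$, a contradiction. □

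### 2.1. Tests

For $u\in\mathbb R^d_+$ with $|u|\leq1$, a *$u$-family* consists of disjoint events $E_1,\ldots,E_d$ with $\mathbb P(E_j)=u_j$. Given $\mathbf X$ and two $u$-families $(E_j)$ and $(E'_j)$, there is a copy of $\mathbf X$ whose conditional law on each non-null $E_j$ is that of $\mathbf X$ on $E_j'$. We call this *rearranging* $\mathbf X$.

**Definition 2.5.** A *test* is a pair $(u,m)$ with $u\in\mathbb R^d_+$, $|u|\leq p$, $m\in\Delta$ and $\operatorname{supp}m\subset\operatorname{supp}u$. Its value at $\mathbf X$ is

$$\rho_{u,m}(\mathbf X)=\sup\sum_{j\in\operatorname{supp}m}m_j\,\mathbb E[X_j\mid E_j],$$

where the supremum runs over $u$-families. The test *covers* a point $a\in\mathbb R^d_+$ if $u_j\leq a_j$ for all $j\in\operatorname{supp}m$. For $L>0$, we denote by $\mathcal T_L$ the compact set of tests with $u\in\Sigma$ and $m\leq Lu$.

Thus line $j$ is stressed on an event of probability $u_j$, and its mean loss there receives the weight $m_j$. The functionals $\rho_{u,m}$ are particular maximal correlation measures in the sense of [23].

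**Lemma 2.6.** *Let $(u,m)$ be a test. Put $w_j=m_j/u_j$, with $w_j=0$ if $m_j=0$.*

1. *The functional $\rho_{u,m}$ is sublinear, monotone, law invariant and $\|w\|$-Lipschitz, and $\rho_{u,m}(\mathbf X+x)=\rho_{u,m}(\mathbf X)+\langle m,x\rangle$.*
2. *If $(u,m)$ covers $a$ and $|a|\leq p$, then $(a,m)$ is a test and $\rho_{a,m}\leq\rho_{u,m}$.*
3. *For fixed $\mathbf X$ and $L$, the map $(u,m)\mapsto\rho_{u,m}(\mathbf X)$ is continuous on $\mathcal T_L$.*
4. $\rho_{u,m}(\mathbf X)=\min_{t\in\mathbb R^d}\{\langle m,t\rangle+\mathbb E\max_jw_j(X_j-t_j)_+\}$.

*Proof.* (1) Only law invariance needs an argument. If $\mathbf X$ takes finitely many values, the supremum runs over all arrays $\mathbb P(E_j\cap\{\mathbf X=y\})$ compatible with $u$ and the law of $\mathbf X$, because the space is atomless. The general case follows by discretization and the Lipschitz property.

(2) Take an $a$-family $(A_j)$. For $j\in\operatorname{supp}m$, let $E_j\subset A_j$ be a part of probability $u_j$ on which $X_j$ is largest. Then $\mathbb E[X_j\mid E_j]\geq\mathbb E[X_j\mid A_j]$, and these events can be completed to a $u$-family.

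(3) Let $(u^k,m^k)\to(u,m)$. A family for one of $u^k$ and $u$ can be turned into a family for the other by changing its $j$th event on a set of probability $|u_j^k-u_j|$. If $u_j>0$, the $j$th term changes by $o(1)$, uniformly over families, since $X_j$ is integrable. If $u_j=0$, the $j$th term for $(u^k,m^k)$ is bounded in absolute value by $L\sup\{\mathbb E[|X_j|1_E]:\mathbb P(E)=u_j^k\}$, which tends to zero.

(4) Let $J=\operatorname{supp}m$. For $a\in\mathbb R_+^J$ with $|a|\leq1$, let $\phi(a)$ be the supremum of $\sum_{j\in J}\mathbb E[w_jX_j1_{E_j}]$ over disjoint events of probabilities $a_j$. As in (1), it depends only on the law of $\mathbf X$. Splitting the space into two parts that each carry this law shows that $\phi$ is concave. For $s\in\mathbb R^J$, pointwise maximization gives

$$\sup_a\{\phi(a)-\langle a,s\rangle\}=\mathbb E\max_{j\in J}(w_jX_j-s_j)_+.$$

The point $u_J=(u_j)_{j\in J}$ is interior to the domain, so $\phi$ has a supergradient there. Hence $\phi(u_J)=\min_s\{\langle u_J,s\rangle+\mathbb E\max_{j\in J}(w_jX_j-s_j)_+\}$. Now substitute $s_j=w_jt_j$. □

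### 2.2. Two known lower majorants

For $b\in\Sigma$ with $b>0$, the *Bonferroni TVaR* has acceptance set

$$\mathcal B_b=\{\mathbf X:\mathrm{TVaR}_{1-b_j}(X_j)\leq0\text{ for all }j\}.$$

For $v\in(0,\infty)^d$, the *weighted maximum TVaR* has acceptance set

$$\mathcal W_v=\{\mathbf X:\mathrm{TVaR}_\alpha(\max_jX_j/v_j)\leq0\}.$$

Both come from chance-constrained programming [5, 19]. By (2.1),

$$p\,\mathrm{TVaR}_\alpha(\max_jX_j/v_j)=\sup\sum_j\mathbb E[X_j1_{E_j}]/v_j,\tag{2.2}$$

where the supremum runs over disjoint events of total probability $p$.

**Remark 2.7.** We have $\mathrm{VaR}_\beta(\max_j(X_j-x_j)/v_j)=\inf\{s:F(x+sv)\geq\beta\}$. The boundary of the weighted maximum TVaR is therefore the average of the surfaces $\underline{\mathrm{VaR}}_\beta(\mathbf X)$, $\alpha<\beta<1$, along lines of direction $v$. The lower orthant TVaR of [7] averages along a coordinate axis instead.

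## 3. Classification and estimation of the minimal majorants

### 3.1. Lower orthant

For a set $G$ of tests and a point $a\in\mathbb R^d_+$, write

$$G[a]=\{m:\text{some }(u,m)\in G\text{ covers }a\}.$$

**Definition 3.1.** A *covering* is a compact set $G\subset\mathcal T_L$, for some $L$, such that $G[u]\neq\emptyset$ for every $u\in\Sigma$. It defines

$$\mathcal A_G=\{\mathbf X\in L^1_d:\rho_{u,m}(\mathbf X)\leq0\text{ for all }(u,m)\in G\}.$$

Let $G^\sharp$ be the set of $(u,m)\in\Sigma\times\Delta$ for which there is a sequence $u^k\to u$ in $\Sigma$ with

$$\sup_{m'\in G[u^k]}\|m'-m\|\to0.$$

The covering is *reduced* if $G=G^\sharp$.

In words, a test belongs to $G^\sharp$ if there are nearby shares at which $G$ offers almost no other weight. The following is our main result.

**Theorem 3.2.** *The map $G\mapsto\mathcal A_G$ is a bijection from the reduced coverings onto the minimal lower majorants of Definition 2.2. In particular, every minimal lower majorant is coherent, and its risk measure is*

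$$R(\mathbf X)=\{x\in\mathbb R^d:\langle m,x\rangle\geq\rho_{u,m}(\mathbf X)\text{ for all }(u,m)\in G\}.\tag{3.1}$$

If $d$ were $1$, there would be a single covering, and (3.1) would be the univariate TVaR. For $d\geq2$, the situation is very different.

**Corollary 3.3.** *Let $f:\Sigma\to\Delta$ be continuous, with $\operatorname{supp}f(u)=\operatorname{supp}u$ and $f(u)\leq Lu$ for some $L$ and all $u$. Then*

$$\{\mathbf X:\rho_{u,f(u)}(\mathbf X)\leq0\text{ for all }u\in\Sigma\}$$

*is a minimal lower majorant, and different functions give different majorants. Every $\mathcal W_v$ and every $\mathcal B_b$ is minimal. No lower majorant contains all the others.*

Three lemmas prepare the proofs. For a lower majorant $\mathcal A$, let $M(\mathcal A)$ be the set of tests $(u,m)$ with $u\in\Sigma$ and $\rho_{u,m}\leq0$ on $\mathcal A$.

**Lemma 3.4.** *If $\mathcal A$ is a lower majorant, then $M=M(\mathcal A)$ is a covering. For $u\in\Sigma$, the set $M[u]$ is convex and equals $\{m:(u,m)\in M\}$. Conversely, $\mathcal A_G$ is a coherent lower majorant for every covering $G$.*

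*Proof.* Fix $u\in\Sigma$ and a $u$-family, and let $J=\operatorname{supp}u$. The set

$$\{(\mathbb E[X_j\mid E_j])_{j\in J}:\mathbf X\in\mathcal A\}$$

is convex. By Lemma 2.4 with $O=\{y:\max_jy_j>0\}$, it misses $(0,\infty)^J$. Separation gives $m\in\Delta$, supported in $J$, with $\sum_jm_j\mathbb E[X_j\mid E_j]\leq0$ on $\mathcal A$. By rearranging, this holds for every $u$-family. Thus $(u,m)\in M$.

Next, consider the linear functionals $\Lambda(\mathbf X)=\sum_jm_j\mathbb E[X_j\mid E_j]$, where $(u,m)\in M$ and $(E_j)$ is a $u$-family. If $x\in R(\mathbf X)$, then $\Lambda(\mathbf X)\leq\|x\|$. Since $R(\mathbf X)$ and $R(-\mathbf X)$ are nonempty, these functionals are pointwise bounded. By the Banach–Steinhaus theorem, their norms are at most some $L$. Evaluating at $e_j1_{E_j}$ gives $m_j\leq Lu_j$. So $M\subset\mathcal T_L$, and $M$ is compact by Lemma 2.6(3). The description of $M[u]$ follows from Lemma 2.6(2) and the convexity of $\rho_{u,m}$ in $m$.

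Now let $G\subset\mathcal T_L$ be a covering. By Lemma 2.6(1), $\mathcal A_G$ is a closed, convex, law invariant cone. It contains the nonpositive vectors, and it contains $\mathbf X-L\,\mathbb E\|\mathbf X\|\,\mathbf 1$ for every $\mathbf X$. Suppose that $\mathbb P(\max_jX_j>0)>p$. Then for some $a\in\Sigma$ there is an $a$-family with $E_j\subset\{X_j>0\}$. A test $(u,m)\in G$ covering $a$ satisfies $\rho_{u,m}(\mathbf X)\geq\rho_{a,m}(\mathbf X)>0$, so $\mathbf X\notin\mathcal A_G$. □

It follows that a minimal lower majorant satisfies $\mathcal A=\mathcal A_{M(\mathcal A)}$.

We now determine which tests are implied by others. Let $a\in\mathbb R^d_+$ with $|a|\leq p$, let $(A_j)$ be an $a$-family, and let $x\in\mathbb R^d$ and $K>0$. Denote by $\mathbf Y_{a,x,K}$ the vector whose $j$th coordinate is $x_j$ on $A_j$ and $x_j-K$ elsewhere. An event of probability $u_j$ has a part of probability at least $(u_j-a_j)_+$ outside $A_j$. Hence

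$$\rho_{u,m}(\mathbf Y_{a,x,K})\leq h_{a,x,K}(u,m):=\langle m,x\rangle-K\sum_jm_j(u_j-a_j)_+.\tag{3.2}$$

The last sum vanishes exactly when $(u,m)$ covers $a$. In that case (3.2) is an equality, by Lemma 2.6(2).

**Lemma 3.5.** *Let $G\subset\mathcal T_L$ be compact.*

1. *If $|a|\leq p$ and $m^0\in\Delta\setminus\operatorname{conv}G[a]$, there are $x$ and $K$ with $\langle m^0,x\rangle>0$ and $h_{a,x,K}<0$ on $G$. If $G[a]$ is empty, one can take $x=\mathbf 1$.*
2. *If $G$ is a covering, then $M(\mathcal A_G)[a]=\operatorname{conv}G[a]$ for every $a\in\Sigma$.*

*Proof.* (1) The set $G[a]$ is compact. Separate $m^0$ strictly from its convex hull and add a multiple of $\mathbf 1$ to the separating vector. This gives $x$ with $\langle m^0,x\rangle>0$ and $\langle m,x\rangle<0$ on $G[a]$. If $G[a]$ is empty, $x=\mathbf 1$ has these properties. On the compact set $\{(u,m)\in G:\langle m,x\rangle\geq0\}$, the sum in (3.2) is continuous and positive. Any large $K$ therefore works.

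(2) The inclusion $\supset$ follows from $G\subset M(\mathcal A_G)$ and Lemma 3.4. Let $(a,m^0)$ be a test with $m^0\notin\operatorname{conv}G[a]$. By (1) and (3.2), some $\mathbf Y_{a,x,K}$ lies in $\mathcal A_G$ and satisfies $\rho_{a,m^0}(\mathbf Y_{a,x,K})=\langle m^0,x\rangle>0$. So $(a,m^0)\notin M(\mathcal A_G)$. □

**Lemma 3.6.** *Let $\mathcal A$ be a minimal lower majorant and $M=M(\mathcal A)$. Let $h(u,m)=\sum_jm_jq_j(u_j)$, where the functions $q_j$ are continuous and nonincreasing. Then*

$$\sup_{u\in\Sigma}\ \min_{m\in M[u]}h(u,m)=\max_{M}h.$$

*Proof.* Let $c$ be the left side. The set $N=\{(u,m)\in M:h(u,m)\leq c\}$ is a covering, and $\mathcal A_N\supset\mathcal A$. Minimality gives $\mathcal A_N=\mathcal A$, so $M[u]=\operatorname{conv}N[u]$ by Lemma 3.5(2). If $(u',m)\in N$ covers $u$, then $h(u,m)\leq h(u',m)\leq c$. Since $h$ is linear in $m$, we obtain $h\leq c$ on $M$. The reverse inequality is clear. □

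We can now prove the theorem. The use of generic differentiability below is modelled on the theory of minimal upper semicontinuous maps [20].

*Proof of Theorem 3.2.* The set $G^\sharp$ depends only on the sets $\operatorname{conv}G[u]$. By Lemma 3.5(2), $G^\sharp=M(\mathcal A_G)^\sharp$ for every covering $G$. A reduced covering is thus determined by $\mathcal A_G$, which proves injectivity.

Let $G$ be reduced, and let $\mathcal A'\supset\mathcal A_G$ be a lower majorant. For every $u\in\Sigma$,

$$\emptyset\neq M(\mathcal A')[u]\subset M(\mathcal A_G)[u]=\operatorname{conv}G[u].$$

Take $(u,m)\in G=G^\sharp$, a sequence $u^k$ as in Definition 3.1, and any $m^k\in M(\mathcal A')[u^k]$. Then $m^k\to m$. Since $M(\mathcal A')$ is closed, it contains $(u,m)$. Hence $\mathcal A'\subset\mathcal A_G$, and $\mathcal A_G$ is minimal.

Conversely, let $\mathcal A$ be minimal, and put $M=M(\mathcal A)$ and $S=M^\sharp$. The set $S$ is closed by a diagonal argument, and $S\subset M$ because $M$ is closed. We claim that

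$$\operatorname{conv}S[a]=M[a]\quad\text{for every }a\in\Sigma.\tag{3.3}$$

Otherwise, take $m^0\in M[a]\setminus\operatorname{conv}S[a]$. Lemma 3.5(1) gives $x$ and $K$ such that $h=h_{a,x,K}$ is negative on $S$ and $h(a,m^0)>0$. Both properties survive small changes of $x$. The function $c(x)=\max_Mh_{a,x,K}$ is finite and convex, so we may assume that it is differentiable at $x$. The weight of any maximizer is a subgradient of $c$ at $x$. All maximizers therefore have the same weight $m^*$.

By Lemma 3.6 and compactness, there is a sequence $u^k\to u^*$ in $\Sigma$ with

$$\min_{m\in M[u^k]}h(u^k,m)\to c(x).$$

For any choice of $m^k\in M[u^k]$, every limit point of $(u^k,m^k)$ maximizes $h$ on $M$. Hence $m^k\to m^*$. This means that $(u^*,m^*)\in S$. But $h(u^*,m^*)=c(x)>0$, a contradiction. This proves (3.3).

By (3.3), $S$ is a covering and $S^\sharp=M^\sharp=S$. By Lemma 3.5(2), $M(\mathcal A_S)=M$. Therefore $\mathcal A_S\subset\mathcal A_M=\mathcal A\subset\mathcal A_S$. □

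*Proof of Corollary 3.3.* Let $G$ be the graph of $f$. A test $(u,f(u))$ covers no point of $\Sigma$ other than $u$. So $G[u]=\{f(u)\}$, and $G$ is reduced by continuity. By (2.2), the choice $f_j(u)\propto u_j/v_j$ gives $\mathcal W_v$.

For $\mathcal B_b$, let $G$ consist of the tests $(u,e_j)$ with $1\leq j\leq d$, $u\in\Sigma$ and $u_l\leq b_l$ for all $l\neq j$. Then $G[u]=\{e_j:u_j\geq b_j\}$ and $\mathcal A_G=\mathcal B_b$. Moreover, $G[u]=\{e_j\}$ exactly when $u_l<b_l$ for all $l\neq j$. Taking closures gives $G^\sharp=G$. The remaining statements follow from Theorem 3.2. □

### 3.2. Upper orthant

For the upper orthant, minimality forces the lines to be aggregated.

**Theorem 3.7.** *The minimal upper majorants of Definition 2.2 are exactly the sets*

$$\mathcal U_m=\{\mathbf X:\mathrm{TVaR}_\alpha(\langle m,\mathbf X\rangle)\leq0\},\qquad m\in\Delta.$$

*Proof.* Each $\mathcal U_m$ is an upper majorant, since $\mathbf X>0$ implies $\langle m,\mathbf X\rangle>0$. Let $\mathcal A$ be any upper majorant, and fix an event $E$ of probability $p$. By Lemma 2.4, the convex set $\{\mathbb E[\mathbf X\mid E]:\mathbf X\in\mathcal A\}$ misses $(0,\infty)^d$. So some $m\in\Delta$ satisfies $\mathbb E[\langle m,\mathbf X\rangle\mid E]\leq0$ on $\mathcal A$. Rearranging and (2.1) give $\mathcal A\subset\mathcal U_m$. Finally, constant vectors show that $\mathcal U_m\subset\mathcal U_{m'}$ only if $m=m'$. □

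### 3.3. Characterization of the two known majorants

The univariate TVaR has two further properties, which we state for acceptance sets.

**(U)** *Invariance under a change of units.* If $\mathbf X\in\mathcal A$ and $c_1,\ldots,c_d>0$, then $(c_1X_1,\ldots,c_dX_d)\in\mathcal A$.

**(M)** *No gain from mixing.* If $\mathbf X,\mathbf X'\notin\mathcal A$, then no vector whose law is a mixture of their laws belongs to $\mathcal A$.

**Theorem 3.8.** *Let $\mathcal A$ be a minimal lower majorant. It satisfies (U) if and only if it equals some $\mathcal B_b$. It satisfies (M) if and only if it equals some $\mathcal W_v$. It cannot satisfy both.*

*Proof.* Clearly $\mathcal B_b$ satisfies (U). By the second formula in (2.1), TVaR is concave under mixtures, so $\mathcal W_v$ satisfies (M). The reduced coverings of these two families are different, so the last statement follows from the first two. Write $M=M(\mathcal A)\subset\mathcal T_L$.

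Assume (U). If $(u,m)\in M$, then $(u,m')\in M$ for every $m'\in\Delta$ with the same support as $m$. By closedness, $(u,e_j)\in M$ for each $j\in\operatorname{supp}m$. Put $a_j=\min\{u_j:(u,e_j)\in M\}$. This minimum exists because $(pe_j,e_j)\in M$, and $a_j\geq1/L$. Let $b=pa/|a|$. Since $M[b]$ contains some $e_j$, we have $b_j\geq a_j$ for that $j$, and hence $b\geq a$. So $\mathcal A\subset\mathcal B_b$, and minimality gives equality.

Now assume (M). We proceed in three steps.

*Step 1. The set $C=\{a\in\mathbb R^d_+:|a|\leq p,\ M[a]\neq\emptyset\}$ is convex.* If $a\in C$, then $\mathbf Y_{a,\mathbf 1,K}\notin\mathcal A$ for every $K$, by the equality case of (3.2). If $|a|\leq p$ and $a\notin C$, then $\mathbf Y_{a,\mathbf 1,K}\in\mathcal A_M=\mathcal A$ for some $K$, by Lemma 3.5(1). The law of $\mathbf Y_{a,\mathbf 1,K}$ is affine in $a$, so (M) gives the claim.

*Step 2. $C=\Sigma$.* Otherwise, among the points $a\in C$ with $|a|<p$, choose one whose support $J$ is minimal for inclusion. A test $(u,m)\in M$ covering $a$ has $\operatorname{supp}m\subset J$. It also covers the point obtained by setting $a_j=0$ outside $\operatorname{supp}m$. So $\operatorname{supp}m=J$, and in particular $u_j>0$ on $J$. Define

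$$h(u,m)=-\langle m,u\rangle-K\sum_jm_j(u_j-a_j)_+,\qquad c=\max_Mh\geq-p.$$

The sum is positive on the compact set of tests in $M$ that have $u_j=0$ for some $j\in J$. For large $K$, every maximizer therefore has $u_j>0$ on $J$. By Lemma 3.6, there is a sequence $u^k\to u^*$ in $\Sigma$ with $\min_{m\in M[u^k]}h(u^k,m)\to c$, and then $u^*_j>0$ on $J$.

Choose $\lambda\in(0,1/2)$ with $\lambda a\leq u^k/2$ for all large $k$, and put $\eta=\lambda(1-|a|/p)>0$. The vector $((1-\eta)u^k-\lambda a)/(1-\lambda)$ lies in $\Sigma\subset C$. By Step 1, $(1-\eta)u^k\in C$, so some $(\tilde u^k,m^k)\in M$ covers this point. Then $m^k\in M[u^k]$ and

$$c\geq h(\tilde u^k,m^k)\geq h(u^k,m^k)+\eta\langle m^k,u^k\rangle\geq h(u^k,m^k)+\frac{\eta}{Ld}.$$

The last inequality uses $u^k\geq m^k/L$ and $\sum_j(m^k_j)^2\geq1/d$. Since $h(u^k,m^k)\to c$, this is a contradiction.

*Step 3. The ratios $m_j/u_j$ are constant up to a common factor.* By Step 2, every $(u,m)\in M$ has $\operatorname{supp}m=\operatorname{supp}u$. Take $(u,m),(u',m')\in M$ with $u,u'>0$, and put $w_j=m_j/u_j$ and $w'_j=m'_j/u'_j$. Suppose that $w$ and $w'$ are not proportional. Then some $y\in\mathbb R^d$ has $\langle w,y\rangle=2$ and $\langle w',y\rangle=-2$.

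Let $\mathbf X^K$ have $j$th coordinate $y_j/u_j-1$ on the $j$th event of a $u$-family, and $-K$ elsewhere. Define $\mathbf X'^K$ in the same way from $u'$ and $-y$. Then $\rho_{u,m}(\mathbf X^K)\geq1$ and $\rho_{u',m'}(\mathbf X'^K)\geq1$, so neither vector is in $\mathcal A$.

Put $\bar u=(u+u')/2$. The equal mixture of the two laws is the law of a vector $\mathbf Z^K$ of the following form. On the $j$th event of a $\bar u$-family, $Z^K_j$ is bounded, does not depend on $K$ and has mean $-1$. Elsewhere it equals $-K$. Let $(u'',m'')\in M$. If $u''=\bar u$, then $\rho_{u'',m''}(\mathbf Z^K)=-1$ for large $K$. If not, then $u''_j>\bar u_j$ and $m_j''>0$ for some $j$, so $\rho_{u'',m''}(\mathbf Z^K)\to-\infty$.

The sets $\{(u'',m'')\in M:\rho_{u'',m''}(\mathbf Z^K)<0\}$ are open in $M$, increase with $K$ and exhaust $M$. By compactness, $\mathbf Z^K\in\mathcal A_M=\mathcal A$ for some $K$. This contradicts (M).

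Hence there is $v>0$ such that $m_j\propto u_j/v_j$ for every $(u,m)\in M$ with $u>0$. As $M$ is closed, it contains the reduced covering of $\mathcal W_v$. So $\mathcal A\subset\mathcal W_v$, and minimality gives equality. □

A formula of Rockafellar–Uryasev type, $\rho(\mathbf X)=\inf_t\mathbb E\psi(t,\mathbf X)$ with $\psi$ jointly convex, is convex in $\mathbf X$ and concave under mixtures of laws. For such functionals minimality need not be assumed. The next result is a multivariate counterpart of the optimality property in [19].

**Proposition 3.9.** *Let $\rho:L^1_d\to\mathbb R$ be convex, law invariant, concave under mixtures and negative somewhere. Suppose that $\rho(\mathbf X)\leq0$ implies $\mathbb P(X_j>0)\leq p$ for each $j$. Then there is $v>0$ with $\rho(\mathbf X)\geq\mathrm{TVaR}_\alpha(\max_jX_j/v_j)$ for all $\mathbf X$.*

*Proof.* Fix $j$ and an event $E$ of probability $p$. By Lemma 2.4, the convex set $\{(\mathbb E[X_j\mid E],r):r\geq\rho(\mathbf X)\}$ misses $(0,\infty)\times(-\infty,0)$. So there are $\lambda,\mu\geq0$, not both zero, with $\lambda\mathbb E[X_j\mid E]\leq\mu\rho(\mathbf X)$ for all $\mathbf X$. Taking $\mathbf X=e_j$ shows that $\mu>0$, and then $\lambda>0$ because $\rho$ is negative somewhere. With $v_j=\mu/\lambda$, rearranging gives $\rho(\mathbf X)\geq\mathrm{TVaR}_\alpha(X_j)/v_j$.

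Let $(E_j)$ be a $u$-family with $u\in\Sigma$. Partition the space into events $\Omega_j\supset E_j$ of probabilities $u_j/p$. For $u_j>0$, let $\mathbf X^j$ have the law of $\mathbf X$ given $\Omega_j$. Since $\mathbb P(E_j\mid\Omega_j)=p$,

$$\rho(\mathbf X)\geq\sum_{j\in\operatorname{supp}u}\frac{u_j}p\,\rho(\mathbf X^j)\geq\frac1p\sum_j\mathbb E[X_j1_{E_j}]/v_j.$$

The result follows from (2.2). □

### 3.4. Consistency

Let $P$ be the law of $\mathbf X$, and let $P_n$ be the empirical law of $n$ independent copies. The empirical estimator $R^n(\mathbf X)$ is the value of $R$ at a vector with law $P_n$. We denote by $d_H$ the Hausdorff distance for $\|\cdot\|$. Lower orthants have Vapnik–Chervonenkis dimension $d$. Hence, by [24, Theorem 8.3.23], the empirical cdf of any law satisfies

$$\mathbb E\|F_n-F\|_\infty\leq C_0\sqrt{d/n},\tag{3.4}$$

where $C_0$ is an absolute constant.

**Theorem 3.10.** *Let $R$ be the risk measure of a minimal lower majorant, with reduced covering $G\subset\mathcal T_L$. For every $\mathbf X\in L^1_d$, $d_H(R^n(\mathbf X),R(\mathbf X))\to0$ with probability one. Moreover, for an absolute constant $C$,*

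$$\mathbb E\,d_H(R^n(\mathbf X),R(\mathbf X))\leq CL\sqrt{\frac dn}\int_0^\infty\sqrt{\mathbb P(\|\mathbf X\|\geq s)}\,\mathrm ds.$$

The integral is finite if $\mathbf X$ has a moment of order greater than two. Neither truncation of the sets nor smoothness of $F$ is needed. The constant $L$ depends on the majorant. For $\mathcal W_{\mathbf 1}$, one can take $L=1/p$ in every dimension.

*Proof.* Let $D_n$ be the supremum over $G$ of the absolute difference between the values of $\rho_{u,m}$ under $P_n$ and under $P$. By (3.1), translation by $D_n\mathbf 1$ maps each of $R^n(\mathbf X)$ and $R(\mathbf X)$ into the other. So their distance is at most $D_n$. By Lemma 2.6(4), $D_n\leq L\sup_g|P_ng-Pg|$, where $g$ ranges over the functions

$$g(y)=\frac{\psi(y)-\psi(0)}L,\qquad\psi(y)=\max_jw_j(y_j-t_j)_+,\qquad 0\leq w_j\leq L,\quad t\in\mathbb R^d.$$

Each such $g$ satisfies $|g(y)|\leq\|y\|$. Each of its sublevel sets is empty or a lower orthant $\{y\leq z\}$, with $z\in(-\infty,\infty]^d$. Put $B_s=\{y:\|y\|\geq s\}$ and

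$$\Xi_n(s)=\sup_z|(P_n-P)(\{y\leq z\}\cap B_s)|.$$

We have $g=\int_0^\infty(1_{\{g>s\}}-1_{\{g\leq-s\}})\,\mathrm ds$, and both sets in the integrand lie in $B_s$. It follows that

$$D_n\leq3L\int_0^\infty\Xi_n(s)\,\mathrm ds.\tag{3.5}$$

If $P(B_s)=0$, then $\Xi_n(s)=0$ almost surely. Otherwise, let $F^s$ be the cdf of $P(\cdot\mid B_s)$. Let $N$ be the number of observations in $B_s$ and $F^s_N$ their empirical cdf. Then

$$\Xi_n(s)\leq\frac Nn\|F^s_N-F^s\|_\infty+\Big|\frac Nn-P(B_s)\Big|,\tag{3.6}$$

where the first term is zero if $N=0$. Conditioning on $N$ and using (3.4) gives $\mathbb E\,\Xi_n(s)\leq(C_0\sqrt d+1)\sqrt{P(B_s)/n}$. With (3.5), this proves the bound.

For each $s$, (3.6) and the Glivenko–Cantelli theorem give $\Xi_n(s)\to0$ almost surely. By Fubini's theorem and bounded convergence, $\int_0^T\Xi_n(s)\,\mathrm ds\to0$ almost surely for each integer $T$. Since $\Xi_n(s)\leq P_n(B_s)+P(B_s)$, the strong law gives

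$$\limsup_n\int_T^\infty\Xi_n(s)\,\mathrm ds\leq2\,\mathbb E(\|\mathbf X\|-T)_+.$$

Letting $T\to\infty$ proves strong consistency. □

## 4. Examples

We first make the classification explicit for two lines. We then find the best majorant for Pareto risks, compare the majorants with the lower orthant TVaR, and show that Theorem 3.10 can fail without minimality.

### 4.1. The bivariate case

For $d=2$, write $u=(s,p-s)$ and $m=(\mu,1-\mu)$, so that a covering is a subset of $[0,p]\times[0,1]$.

**Proposition 4.1.** *For $d=2$, a set $G$ is a reduced covering if and only if the following two conditions hold.*

1. *$G$ is the closure of the graph of a $[0,1]$-valued function $f$, defined and continuous on a dense subset of $[0,p]$, with $f(s)\leq Ls$ and $1-f(s)\leq L(p-s)$ for some $L$.*
2. *The sets $\{s:(s,0)\in G\}$ and $\{s:(s,1)\in G\}$ are intervals.*

*Proof.* Put $G_s=\{\mu:(s,\mu)\in G\}$. A test $(s,\mu)$ covers $[0,s]$ if $\mu=0$, covers $[s,p]$ if $\mu=1$, and covers only $s$ otherwise. Under (1), $G$ contains $(0,0)$ and $(p,1)$, so (2) gives $G[s]=G_s\neq\emptyset$. On the domain of $f$ we have $G_s=\{f(s)\}$. Hence $G^\sharp=G$.

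Conversely, let $G$ be reduced. Since $0$ is covered, there is a largest $a$ with $(a,0)\in G$. Then $0\in G[s]$ for $s\leq a$, so $G=G^\sharp$ has no point with $s<a$ and $\mu>0$. Thus $G[s]=\{0\}$ for $s<a$, and $[0,a]\times\{0\}\subset G$. The same argument at the other end proves (2), and shows that $G[s]=G_s$.

For each $k$, the set of $s$ with $\operatorname{diam}G_s<1/k$ is open, because $G$ is compact. It is dense, because $G=G^\sharp$. By Baire's theorem, $G_s$ is a singleton $\{f(s)\}$ on a dense set, and $f$ is continuous there by compactness. Given $(s,\mu)\in G$ and $\epsilon>0$, some $s'$ within $\epsilon$ of $s$ has $G_{s'}\subset(\mu-\epsilon,\mu+\epsilon)$. This inclusion persists near $s'$. So the graph of $f$ is dense in $G$. □

For instance, $f(s)=s/p$ gives $\mathcal W_{\mathbf 1}$, and a single jump from $0$ to $1$ gives a Bonferroni TVaR.

### 4.2. Pareto risks

Let $\mathbf X=Z\boldsymbol\Theta$, where $\mathbb P(Z>z)=z^{-\gamma}$ for $z\geq1$, $\gamma>1$, and $\boldsymbol\Theta\in[0,1]^d$ is independent of $Z$. For $t>0$, put

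$$V(t)=\mathbb E\max_j(\Theta_j/t_j)^\gamma,\qquad\kappa=\frac\gamma{\gamma-1}.$$

Then $1-F(t)=V(t)$ for $t\geq\mathbf 1$. By the spectral representation of extreme value distributions [21], a suitable $\boldsymbol\Theta$ gives the logistic model

$$V(t)=\frac1d\Big(\sum_jt_j^{-\gamma\theta}\Big)^{1/\theta},\qquad1\leq\theta<\infty.\tag{4.1}$$

For a univariate Pareto loss, TVaR equals $\kappa$ times VaR. This relation holds along the whole orthant VaR surface for a suitable minimal majorant.

**Theorem 4.2.** *Let $\mathbf X=Z\boldsymbol\Theta$ as above, assume that $p<\min_j\mathbb E\Theta_j^\gamma$, and put $Q=\{F\geq\alpha\}$.*

1. *Every lower majorant satisfies $R(\mathbf X)\subset\kappa Q$.*
2. *Some minimal lower majorant satisfies $R(\mathbf X)=\kappa Q$.*
3. *Under (4.1), exactly one minimal lower majorant does so. It is given by Corollary 3.3 with*

$$f_j(u)=\frac{u_j^\beta}{\sum_lu_l^\beta},\qquad\beta=1+\frac1{\gamma\theta}.$$

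*In particular, under (4.1) the inclusion in (1) is strict for every $\mathcal B_b$ and every $\mathcal W_v$.*

*Proof.* The assumption on $p$ gives $Q=\{t>0:V(t)\leq p\}\subset(1,\infty)^d$. For $t\geq\mathbf 1$, let $E_j(t)$ be the event that $X_j>t_j$ and that $j$ is the first index maximizing $\Theta_l/t_l$. These events are disjoint and have total probability $V(t)$. Conditioning on $\boldsymbol\Theta$ shows that

$$\mathbb E[X_j\mid E_j(t)]=\kappa t_j\quad\text{whenever }E_j(t)\text{ is non-null}.\tag{4.2}$$

(1) Let $x\in R(\mathbf X)$. By Lemma 3.4 at $u=pe_j$, we have $x_j\geq\mathrm{TVaR}_\alpha(X_j)>\kappa$. If $V(x/\kappa)>p$, choose $s>1$ so that $t=sx/\kappa$ satisfies $V(t)=p$. Then (4.2) contradicts Lemma 2.4 for $\mathbf X-x$.

(2) Fix $u\in\Sigma$ with support $J$. Define $V_J$ and $Q_J=\{V_J\leq p\}$ using only the coordinates in $J$. The set $Q_J$ is closed, convex and contained in $[1,\infty)^J$. So $\sum_{j\in J}u_j\log t_j$ attains its minimum over $Q_J$ at some $t$. Since $Q$ projects into $Q_J$, the first order condition gives

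$$\sum_{j\in J}u_jx_j/t_j\geq p\quad\text{for all }x\in Q.$$

Put $\sigma=\sum_{j\in J}u_j/t_j$, and define $m\in\Delta$ by $m_j=u_j/(\sigma t_j)$ on $J$. The variable $W=\max_{j\in J}X_j/t_j$ satisfies $\mathbb P(W>s)\leq ps^{-\gamma}$ for $s\geq1$, so $\mathrm{TVaR}_\alpha(W)\leq\kappa$. Hence, for $x\in Q$,

$$\sigma\rho_{u,m}(\mathbf X)\leq p\,\mathrm{TVaR}_\alpha(W)\leq p\kappa\leq\sigma\langle m,\kappa x\rangle.$$

The vector with all coordinates $p^{-1/\gamma}$ lies in $Q_J$. Jensen's inequality and the choice of $t$ give

$$\sigma\geq p\exp\Big(-\frac1p\sum_{j\in J}u_j\log t_j\Big)\geq p^{1+1/\gamma}.$$

So all these tests lie in $\mathcal T_L$ with $L=p^{-1-1/\gamma}$. Their closure $G$ is a covering, and $\mathbf X-\kappa Q\subset\mathcal A_G$ by Lemma 2.6(3). By (1), any minimal majorant containing $\mathcal A_G$ has $R(\mathbf X)=\kappa Q$.

(3) For $t\geq\mathbf 1$ and $t'>0$, we have $V(t')\geq\sum_j\mathbb P(E_j(t))(t_j/t'_j)^\gamma$, with equality at $t'=t$. Since (4.1) is differentiable,

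$$\mathbb P(E_j(t))=-\frac{t_j}\gamma\,\partial_jV(t)=V(t)\,\frac{t_j^{-\gamma\theta}}{\sum_lt_l^{-\gamma\theta}}.$$

Given $u\in\Sigma$ with $u>0$, choose $t_j\propto u_j^{-1/(\gamma\theta)}$ with $V(t)=p$. Then $(E_j(t))$ is a $u$-family.

Let $\mathcal A$ be minimal with $R(\mathbf X)=\kappa Q$, and let $m\in M(\mathcal A)[u]$. By (4.2),

$$\kappa\langle m,t\rangle\leq\rho_{u,m}(\mathbf X)\leq\kappa\langle m,x\rangle\quad\text{for all }x\in Q.$$

Thus $m$ is normal to $Q$ at $t$, which gives $m_j\propto-\partial_jV(t)\propto u_j/t_j\propto u_j^\beta$. By closedness, $M(\mathcal A)$ contains the graph of $f$. So $\mathcal A$ is contained in the majorant defined by $f$, and equals it by minimality. As $\beta>1$, this graph differs from the reduced coverings of all $\mathcal B_b$ and $\mathcal W_v$. □

### 4.3. Comparison with the lower orthant TVaR

A subscript $\setminus i$ denotes the removal of coordinate $i$. Following [2, 7], fix $x_{\setminus i}$, let $t_i=\inf\{x_i:F(x)\geq\alpha\}$, and set

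$$\underline{\mathrm{TVaR}}_{\alpha,x_{\setminus i}}(\mathbf X)=\mathbb E[X_i\mid X_i>t_i,\ \mathbf X_{\setminus i}\leq x_{\setminus i}].$$

The capital allocations studied in [2] are points of the resulting surface. They meet the solvency level $\alpha$. However, no convex, law invariant rule that always guarantees this level accepts them.

**Proposition 4.3.** *Let $\mathbf X\in L^1_d$ have continuous margins. Suppose that $\alpha<F_{\setminus i}(x_{\setminus i})<1$ and $x_i=\underline{\mathrm{TVaR}}_{\alpha,x_{\setminus i}}(\mathbf X)$. Then $x\notin R(\mathbf X)$ for every lower majorant.*

*Proof.* Let $E_i=\{X_i>t_i,\ \mathbf X_{\setminus i}\leq x_{\setminus i}\}$. Split the complement of $\{\mathbf X_{\setminus i}\leq x_{\setminus i}\}$ into disjoint events $E_j\subset\{X_j>x_j\}$, $j\neq i$. By continuity, the $d$ events have total probability $p$. The event $E_i$ and at least one other event $E_l$ are non-null.

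Enlarge $E_l$ by an unused set of small probability $\delta<\mathbb P(E_i)$, keeping $\mathbb E[X_l\mid E_l]>x_l$. Remove from $E_i$ the part of probability $\delta$ on which $X_i$ is smallest, so that $\mathbb E[X_i\mid E_i]>x_i$. Every non-null $E_j$ now has $\mathbb E[X_j\mid E_j]>x_j$. By Lemma 2.4, $\mathbf X-x$ belongs to no lower majorant. □

### 4.4. A coherent majorant with a slow empirical estimator

Let $d\geq5$ and $\delta=p/3$. Let $P$ put mass $1-\delta$ at the origin and spread mass $\delta$ uniformly over $[0,1]^d$. Consider the maximal correlation measure [23]

$$\mathrm{MC}(\mathbf X)=\frac2{\delta d}\sup\mathbb E\langle\mathbf X',\mathbf Z\rangle,$$

where the supremum runs over couplings $(\mathbf X',\mathbf Z)$ of the law of $\mathbf X$ with $P$. Put

$$r(\mathbf X)=\max\{\mathrm{MC}(\mathbf X),\ \mathrm{TVaR}_\alpha(\max_jX_j)\}.$$

Then $r(\mathbf X+c\mathbf 1)=r(\mathbf X)+c$, and $\{r\leq0\}$ is a coherent lower majorant. Also $r(\mathbf X)=\min\{c:c\mathbf 1\in R(\mathbf X)\}$, so the error in $r$ is a lower bound for the Hausdorff error.

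Suppose that $\mathbf X$ has law $P$. Then $\mathrm{MC}(\mathbf X)=2/3$ and the TVaR term is at most $1/3$, so $r(\mathbf X)=2/3$. Under $P_n$, the TVaR term is almost surely below $1/2$ for large $n$, while the first term equals

$$\frac1{\delta d}\Big(\int\langle y,y\rangle\,\mathrm d(P_n+P)(y)-W_2^2(P_n,P)\Big).$$

Here $W_2$ is the quadratic Wasserstein distance. The integral is $2\delta d/3+O(\sqrt{\log\log n/n})$ almost surely. As in Dudley [9], $n$ balls whose radius is a small multiple of $n^{-1/d}$ cover at most half of the cube. Hence $W_2^2(P_n,P)\geq c'n^{-2/d}$ for some $c'>0$. We conclude that

$$\liminf_{n\to\infty}n^{2/d}\,d_H(R^n(\mathbf X),R(\mathbf X))>0\quad\text{with probability one}.$$

## 5. Conclusion

We have extended the minimality theorem for TVaR to both orthant VaRs, for convex, law invariant risk measures that are nonempty on all integrable vectors. In the upper orthant, the minimal measures aggregate the risks. In the lower orthant, they correspond to the reduced coverings of a simplex. Two properties of the univariate TVaR, invariance under a change of units and the absence of gain from mixing, then become incompatible, and each selects one of the known constructions. For logistic Pareto risks at high levels, the best measure has neither property. Under a moment condition, all the minimal lower orthant measures are estimated at rate $n^{-1/2}$.

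Two questions are left open. For an empirical law, each value $\rho_{u,m}$ is the optimum of a linear program, but checking all the tests of a covering is in general not a convex problem. It would be useful to know which minimal majorants can be evaluated efficiently when $d$ is large. We have also not derived the limit law of the empirical surfaces, which would yield asymptotically exact confidence bands.
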